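# Where Barrier Boosting Ends

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponential barrier path ends at the combination of hypotheses that maximizes the smallest margin, then the second smallest, and so on. We ask whether Boosting, run as a barrier algorithm, ends there too. For every finite problem this is guaranteed if and only if the barrier parameter decreases logarithmically slowly, with a sharp constant, as in simulated annealing. We determine the possible limits for faster schedules, and give a modified algorithm that reaches the end of the path at a linear rate.

## 1 Introduction

Rätsch et al. [10] interpret Boosting as a barrier method. Greedy coordinate (Gauss-Southwell) steps are applied to an exponential barrier for the margin linear program, and the barrier parameter $\beta$ is lowered from time to time. Their convergence criterion ensures that limit points solve the linear program. The exact barrier minimizers achieve more: as $\beta\to0$ they maximize the sorted vector of all margins lexicographically [6, 12]. The difference matters whenever the linear program has several solutions. On non-separable data, for instance, the zero function solves it. Does the Boosting algorithm end where the barrier path ends?

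Our answer has two parts. (a) Let $\beta(t)$ be the parameter in round $t$, lowered in stages whose values are summable, and let $c=\limsup\beta(t)\ln t$. We show that the iterates always converge. If $\sum_t\beta(t)=\infty$, the limit gives the right margin to every example whose lexicographically optimal margin is within $c$ of the maximum margin $\rho^*$, and margin at least $\rho^*+c$ to all others. On no problem can more be guaranteed. (b) If the example weights are rescaled once per stage, the same steps find all the optimal margins to accuracy $\nu$ in $O(\log(1/\nu))$ rounds.

The closest earlier results give sufficient conditions. Abernethy, Schapire and Syed [1] show that minimizing the exponential loss to accuracy $e^{-O(1/\beta)}$ yields the lexicographic maximum of a polytope in the limit, and apply this to multiplicative weights. For the Euclidean steepest descent flow, sufficiently slow schedules follow the barrier path, while faster ones still reach some optimal solution [3, 4]. Chizat [5] characterizes the concave schedules for which Sinkhorn's algorithm solves its linear program. To our knowledge, neither the sharp threshold for reaching the end of the path nor the set of limits below the threshold was known. Our criterion has the form of Hajek's theorem [8], although the problem here is convex and the algorithm deterministic.

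## 2 Boosting and the Barrier Path

### 2.1 Margins and Lexicographic Optimality

As in [10], there are $N$ examples and $J$ hypotheses, and $U_{nj}=y_nh_j(\mathbf x_n)\in[-1,1]$. For $\alpha$ in the probability simplex $\Gamma^J$, the margins are $m_n(\alpha)=U_n\alpha$. The Margin-LP maximizes $\rho(\alpha)=\min_nm_n(\alpha)$, and its value is $\rho^*$. Its barrier version (Eq. (14) of [10], up to an additive constant) is to minimize

$$E_\beta(\alpha)=\beta\ln\sum_{n=1}^N e^{-m_n(\alpha)/\beta}\tag{1}$$

over $\Gamma^J$. Let $\alpha_\beta$ be any minimizer.

Let $\alpha^*$ lexicographically maximize the increasingly sorted margin vector, and put $m^*=U\alpha^*$. Such a point exists by compactness, and $m^*$ is unique (see Lemma 2). Call $v$ *feasible* at $\alpha$ if $\sum_jv_j=0$ and $v_j\ge0$ whenever $\alpha_j=0$. We use only the following property of $\alpha^*$.

> **(L)** If $v$ is feasible at $\alpha^*$ and $Uv\ne0$, then some example $p$ has $U_pv<0$ and $m_p^*\le m_n^*$ for all $n$ with $U_nv\ne0$.

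Indeed, otherwise a small step along $v$ would raise all the lowest margins that move, and so improve the sorted vector.

Write $s_n(\alpha)=m_n(\alpha)-\rho^*$ and $s_n^*=m_n^*-\rho^*\ge0$. For $c\in[0,\infty]$ define

$$D_c(\alpha)=\max_n\big(\min(s_n^*,c)-s_n(\alpha)\big)_+,\qquad \mathcal A(c)=\{\alpha\in\Gamma^J: D_c(\alpha)=0\}.\tag{2}$$

Note that $D_c\le2$. The polytopes $\mathcal A(c)$ shrink as $c$ grows, and $\mathcal A(0)$ is the solution set of the Margin-LP. Applying (L) to $\alpha-\alpha^*$ shows that

$$\alpha\in\mathcal A(c)\ \text{ and }\ s_n^*\le c\quad\Longrightarrow\quad m_n(\alpha)=m_n^*.\tag{3}$$

The *critical depth* of the problem is

$$\Delta^*=\min\{c\ge0:\ U\alpha=m^*\text{ for all }\alpha\in\mathcal A(c)\}.$$

The minimum is attained: if $\alpha\in\mathcal A(c)$ and $U\alpha\ne m^*$, then $(\alpha+\alpha^*)/2$ has the same two properties for a slightly larger $c$. Thus $\Delta^*>0$ exactly when two solutions of the Margin-LP have different margin vectors.

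### 2.2 Gauss-Southwell Rounds

Fix $\beta\in(0,1]$. The distribution $d_n\propto e^{-m_n(\alpha)/\beta}$ defines the edges $e_j=\sum_nd_nU_{nj}$, and $\nabla E_\beta=-\mathbf e$. We measure stationarity by the *slope*

$$r=\max_je_j-\min_{j:\,\alpha_j>0}e_j\in[0,2].$$

Every $v$ feasible at $\alpha$ satisfies

$$\mathbf e^\top v\le r\|v\|_1/2.\tag{4}$$

A round changes one coefficient and renormalizes. It may increase the coefficient of a hypothesis with maximal edge, found by the base learner. This moves $\alpha$ along $v=\mathbf u_j-\alpha$, where $\mathbf u_j$ is the $j$-th unit vector. Or it may decrease a positive coefficient with minimal edge, which moves $\alpha$ along $v=\alpha-\mathbf u_j$. The option with the larger $g=\mathbf e^\top v$ is taken, and nothing is done if $r=0$. This is the Gauss-Southwell rule for $E_\beta(\alpha/\|\alpha\|_1)$, also known as Frank-Wolfe with away steps [9].

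We have $r/2\le g\le r$, and hence $1\le\|v\|_1\le2$ by (4). The function $\phi(\gamma)=E_\beta(\alpha+\gamma v)$ satisfies

$$\phi'(0)=-g,\qquad \phi''=\beta^{-1}\operatorname{Var}_d(Uv)\le4/\beta .\tag{5}$$

Consider a round from $\alpha$ to $\alpha'$, with length $\ell=\|\alpha'-\alpha\|_1$ and slope $r$ at $\alpha$. We call a method *admissible* if, for some constant $a\in(0,1]$:

- **(A1)** $E_\beta(\alpha)-E_\beta(\alpha')\ge a\,r\ell$ in every round.
- **(A2)** $\ell\le\beta r/a$ whenever $r\le a$.
- **(A3)** Among any $T$ consecutive rounds with the same $\beta$, at least $(T-J)/2$ have $\ell\ge a\beta r$.

Let $\gamma_{\max}$ be the largest feasible step. The *short step* $\gamma=\min(\gamma_{\max},\beta g/4)$ is admissible with $a=1/8$. By (5) it lowers $E_\beta$ by at least $g\gamma/2\ge r\ell/8$, and $\ell\le\beta r/2$. If it is not truncated, then $\ell\ge\beta r/8$. A truncated step removes a hypothesis from the support and any other step adds at most one, which gives (A3), as in [9]. Exact line search is treated in Appendix A.1.

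From now on the method is admissible, and $C$ denotes constants that depend only on $U$ and $a$.

## 3 Barrier optimization on the simplex

### 3.1 Conformal decompositions

We use a classical device [11]. Say that $w$ *conforms* to $v$ if $\sum_jw_j=0$ and each nonzero entry of $(w,Uw)$ has the sign of the corresponding entry of $(v,Uv)$. The vectors conforming to $v$ form a polyhedral cone, and only finitely many such cones occur. For each, fix finitely many generators of $\ell_1$-norm one. Choose $\chi\in(0,1]$ such that $|U_nw|\ge\chi$ for every generator $w$ and every $n$ with $U_nw\neq0$.

By Carathéodory's theorem, any $\alpha,\alpha'\in\Gamma^J$ satisfy

$$\alpha'-\alpha=\sum_i\lambda_iw_i,\qquad\lambda_i>0,\tag{6}$$

with at most $J$ generators, all conforming to $\alpha'-\alpha$. Each $w_i$ is feasible at $\alpha$, and each $-w_i$ is feasible at $\alpha'$. Adding any subset of the terms to $\alpha$ gives a point of $\Gamma^J$ whose margins lie between those of $\alpha$ and $\alpha'$.

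### 3.2 Error bounds

For fixed $\beta$ and $\alpha$ put

$$q_n=e^{-s_n(\alpha)/\beta},\qquad\Phi=\sum_nq_n,\qquad R=r\Phi,\qquad\psi=\Phi-\bar\Phi,$$

where a bar denotes the value at $\alpha_\beta$. Then $E_\beta=\beta\ln\Phi-\rho^*$ and $1\le\bar\Phi\le\Phi(\alpha^*)\le N$. Optimality of $\alpha_\beta$ means that

$$\sum_n\bar q_nU_nv\le0\quad\text{for all $v$ feasible at }\alpha_\beta.\tag{7}$$

The weights $q_n$ may differ by factors exponential in $1/\beta$. The constants in the next lemma are nevertheless independent of $\beta$.

**Lemma 1.** *For every example $n$ and every set $S$ of examples:*

*(i) $|q_n-\bar q_n|\le R/\chi$, and hence $\psi\le NR/\chi$.*

*(ii) $q_n\le2\psi+2\bar q_n$.*

*(iii) $\psi\le\sum_{k\notin S}q_k+\dfrac R\chi\sum_{k\in S}\big|\ln(q_k/\bar q_k)\big|$.*

*Proof.* Decompose $\alpha_\beta-\alpha$ as in (6).

(i) If $q_n\ne\bar q_n$, some generator $w$ of the decomposition has $U_nw\ne0$. By conformity, $(q_k-\bar q_k)U_kw\ge0$ for all $k$. Using (7) for $-w$ and then (4),

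$$\chi|q_n-\bar q_n|\le\sum_k(q_k-\bar q_k)U_kw\le\sum_kq_kU_kw=\Phi\,\mathbf e^\top w\le R.$$

(ii) For $v=\alpha-\alpha_\beta$, inequality (7) reads $\sum_k\bar q_k\ln(q_k/\bar q_k)\ge0$. Therefore

$$\psi\ge\sum_k\big(q_k-\bar q_k-\bar q_k\ln(q_k/\bar q_k)\big).$$

All terms are non-negative. Since $\ln x\le x/2$, the $n$-th is at least $q_n/2-\bar q_n$.

(iii) Add to $\alpha$ those terms of the decomposition that change a margin in $S$, and call the result $\alpha''$. There is no cancellation in (6), so

$$\|\alpha''-\alpha\|_1\le\frac1\chi\sum_{k\in S}|m_k-\bar m_k|=\frac\beta\chi\sum_{k\in S}|\ln(q_k/\bar q_k)|.$$

Convexity and (4) give $\Phi(\alpha)-\Phi(\alpha'')\le(R/\beta)\|\alpha''-\alpha\|_1$. The weights at $\alpha''$ equal $\bar q_k$ on $S$ and are at most $q_k+\bar q_k$ elsewhere. Hence $\Phi(\alpha'')-\bar\Phi\le\sum_{k\notin S}q_k$. □

The next lemma is a version of a known result [6]. We prove it because Section 5 needs the form of its constant.

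**Lemma 2.** *With $B=J\chi^{-1}\ln(N/\chi)$ we have $\|U\alpha_\beta-m^*\|_\infty\le B\beta$. Equivalently,*

$$e^{-B}e^{-s_n^*/\beta}\le\bar q_n\le e^Be^{-s_n^*/\beta}.\tag{8}$$

*Proof.* Let $\lambda w$ be a term with $Uw\ne0$ in the decomposition of $\alpha^*-\alpha_\beta$. Property (L) for $-w$ gives an example $p$ with $U_pw\ge\chi$ and $m_p^*\le m_n^*$ whenever $U_nw\ne0$. By (7), some $n$ has $U_nw<0$ and $N\bar q_n\ge\chi\bar q_p$. Conformity now yields

$$\bar m_p+\lambda\chi\le m_p^*\le m_n^*\le\bar m_n\le\bar m_p+\beta\ln(N/\chi).$$

This bounds $\lambda$. Sum over the at most $J$ terms. □

Together the lemmas sharpen Proposition 2 of [10] for the Margin-LP.

**Proposition 3.** *If $r\le\chi/(2N)$, then $|q_n-\bar q_n|\le2Nr/\chi$ for all $n$. If $r\le\frac{\chi}{2N}e^{-c/\beta}$ with $c\ge0$, then $D_c(\alpha)\le(B+1)\beta$.*

*Proof.* Lemma 1(i) gives $\Phi\le N+Nr\Phi/\chi\le N+\Phi/2$. So $R\le2Nr$, and the first claim follows. Under the second assumption, (8) gives $q_n\le(e^B+1)e^{-\min(s_n^*,c)/\beta}$. Take logarithms. □

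## 4 Boosting with a Cooling Schedule

### 4.1 Problem definition

A *schedule* consists of parameters $1\ge\beta_1\ge\beta_2\ge\dots>0$ with

$$b:=\sum_i\beta_i<\infty$$

and integers $T_i\ge1$. Stage $i$ performs $T_i$ rounds with parameter $\beta_i$, starting where the previous stage stopped. Summability holds for geometric decrease and for the rule $\beta:=\beta^p$ of [10]. Define

$$c=\limsup_i\beta_i\ln T_i,\qquad\hat c=\sup_i\beta_i\ln T_i .$$

We call $c$ the *depth* of the schedule. It equals $\limsup_t\beta(t)\ln t$, because the last round of stage $i$ has an index between $T_i$ and $i\max_{k\le i}T_k$, and $\beta_i\le b/i$. For example, $\beta_i=i^{-2}$ and $T_i=\lfloor e^{ci^2}\rfloor$ with $c>0$ give $\beta(t)\sim c/\ln t$.

### 4.2 The Length of one Stage

A greedy step that corrects the smallest margins also moves the others, and it need not reduce the distance to $\alpha_\beta$. We therefore bound the length of the trajectory. Deriving length bounds from a condition like (A1) and a gradient inequality is standard [2]. Here the bound must also be uniform in $\beta$ and telescope over the stages.

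**Lemma 4.** *For each $c\in[0,\infty]$ there is a function $V_c$ on $\Gamma^J$, independent of $\beta$, with $0\le V_c\le CD_c$ and the following property. If $T$ rounds with parameter $\beta$ lead from $\alpha$ to $\alpha'$, their total length is at most*

$$V_c(\alpha)-V_c(\alpha')+C\beta\Big(1+\sqrt{Te^{-c/\beta}}\Big).\tag{9}$$

*Proof.* Let $0=\Delta_1<\dots<\Delta_K$ be the distinct values of $\min(s_n^*,c)$. Put $I_k=\{n:s_n^*\ge\Delta_k\}$, $I_{K+1}=\emptyset$, and

$$z_k(\alpha)=\max_{n\in I_k}(\Delta_k-s_n(\alpha))_+,\qquad V_c=\sum_{k=1}^KM^{K+1-k}z_k,$$

where $\theta=a\chi/(2N)$ and $M=3/\theta$. Each $z_k$ is 1-Lipschitz for the $\ell_1$-norm and at most $D_c$. Since $K\le N$, the function $V_c$ is $C$-Lipschitz and at most $CD_c$.

Further, let

$$\omega_k=e^{-\Delta_k/\beta},\qquad Q_k=\sum_{n\in I_k}q_n,\qquad H_k=\beta\ln(1+\psi/\omega_k).$$

For $n\in I_k$, Lemma 1(ii) and (8) give $q_n\le2e^B(\psi+\omega_k)$. Also $Q_k\le N\omega_ke^{z_k/\beta}$. Hence

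$$z_k\le H_k+C\beta\ \text{ always},\qquad H_k\le z_k+C\beta\ \text{ if }\psi\le2Q_k.\tag{10}$$

Divide the rounds into consecutive, possibly empty phases

$$\text{travel}_1,\ \text{settle}_1,\ \dots,\ \text{travel}_K,\ \text{settle}_K.$$

The phase travel$_k$ continues as long as the current point has $\psi\ge\omega_k$. For $k<K$, settle$_k$ continues as long as $\psi>2Q_{k+1}$. The phase settle$_K$ takes all remaining rounds.

By (A1), $\psi$ never increases. So $\psi<\omega_k$ in all rounds after travel$_k$. A non-empty phase travel$_k$ begins with $\psi\le2Q_k$; for $k=1$ this holds because $Q_1=\Phi$. There are at most $2N$ phases, so it suffices to prove (9) for each non-empty one. Let $L$ be its length.

*Travel phases.* Consider a round of travel$_k$ that takes $\psi$ to $\psi'$. Since $\bar\Phi\ge1\ge\omega_k$, the ratio $(x+\bar\Phi)/(x+\omega_k)$ is non-increasing in $x$. On $[\psi',\psi]$ it is therefore at least $\Phi/(2\psi)$. By (A1) and Lemma 1(i), the round lowers $H_k$ by

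$$\beta\int_{\psi'}^{\psi}\frac{dx}{x+\omega_k}\ \ge\ \frac{\Phi}{2\psi}\,\beta\ln\frac{\Phi}{\Phi'}\ \ge\ \frac{aR}{2\psi}\,\ell\ \ge\ \theta\ell .$$

By (10), the whole phase lowers $z_k$ by at least $\theta L-C\beta$. For $l<k$ we have $\psi<\omega_l$, so $z_l\le C\beta$ throughout. For $l>k$, $z_l$ increases by at most $L$. Thus $V_c$ decreases by at least

$$M^{K-k}(\theta M-2)L-C\beta\ \ge\ L-C\beta .$$

*Settling phases.* Since $V_c$ is Lipschitz, it is enough to show $L\le C\beta(1+\sqrt{Te^{-c/\beta}})$. In settle$_k$ we have $\psi<\omega_k\le1$, so $1\le\Phi'\le\Phi\le N+1$ and

$$\psi-\psi'\ge\ln(\Phi/\Phi')\ge a\,r\ell/\beta.\tag{11}$$

Suppose first that $k<K$ or $c\ge\max_ns_n^*$. Let $S$ be the complement of $I_{k+1}$. Every $n\in S$ has $s_n^*\le\Delta_k$, and hence $\bar q_n\ge e^{-B}\omega_k$. Moreover $Q_{k+1}\le\psi/2$. We claim that

$$R^2\ge\psi\,\omega_k/C.\tag{12}$$

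Put $x=e^BR/(\chi\omega_k)$. If $x\ge1/2$, then (12) follows from $\psi<\omega_k$. Otherwise Lemma 1(i) gives $|q_n/\bar q_n-1|\le x$, and so $|\ln(q_n/\bar q_n)|\le2x$, for $n\in S$. Lemma 1(iii) then gives $\psi/2\le2NRx/\chi$, which is (12).

A round with $\psi=0$ has $r=0$, and $\ell=0$ by (A2). For the other rounds, (11) and (12) give

$$\ell\le C\beta\,\frac{\psi-\psi'}{\sqrt{\psi\,\omega_k}}\le2C\beta\,\frac{\sqrt\psi-\sqrt{\psi'}}{\sqrt{\omega_k}}.$$

Summing, $L\le2C\beta$.

In the remaining case, $k=K$ and $\omega_K=e^{-c/\beta}$. Here every round has $\ell\le C\beta r$. For $r\le a$ this is (A2), and for $r>a$ inequality (11) gives $\ell\le\beta/a^2\le\beta r/a^3$. Using (11) again, $\ell^2\le C\beta^2(\psi-\psi')$. The squared lengths thus sum to at most $C\beta^2e^{-c/\beta}$, and the Cauchy-Schwarz inequality completes the proof. □

### 4.3 Convergence

**Theorem 5.** *Run an admissible method from $\alpha^0$ with a schedule of depth $c$.*

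*(i) The total length of the run is at most $C(D_{\hat c}(\alpha^0)+b)$. In particular, the iterates converge to a point $\alpha^\infty$.*

*(ii) If $\sum_i\beta_iT_i=\infty$, which is automatic for $c>0$, then $\alpha^\infty\in\mathcal A(c)$.*

*(iii) If $\alpha^0\in\mathcal A(c)$ and the run begins with stage $i_0$ instead of stage 1, its total length tends to zero as $i_0\to\infty$.*

*Proof.* (i) We have $T_ie^{-\hat c/\beta_i}\le1$ for all $i$. Apply Lemma 4 with $\hat c$ to each stage and sum.

(ii) Let $L<\infty$ be the total length. If $c>0$, choose $0<c'<c''<c$. Infinitely many stages have $T_i\ge e^{c''/\beta_i}$. For large $i$, (A3) shows that such a stage contains a round with

$$r\le\frac{2L}{a\beta_i(T_i-J)}\le\frac{\chi}{2N}e^{-c'/\beta_i}.$$

There $D_{c'}\le(B+1)\beta_i$ by Proposition 3. Hence $D_{c'}(\alpha^\infty)=0$, and we let $c'\to c$.

Now let $c=0$. If all late rounds had $r>\chi/(2N)$, then (A3) and $\sum_i\beta_i(T_i-J)=\infty$ would force $L=\infty$. So Proposition 3 applies infinitely often with $c=0$, and $D_0(\alpha^\infty)=0$.

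(iii) Apply (i) to the shortened schedule. As $i_0\to\infty$, its values of $b$ and $\hat c$ tend to $0$ and $c$, so $D_{\hat c}(\alpha^0)\to D_c(\alpha^0)=0$. □

Parts (i) and (ii) concern a single run, so they also cover schedules chosen adaptively. Parts (ii) and (iii) together answer our question.

**Corollary 6.** *Let a schedule have depth $c$ and satisfy $\sum_i\beta_iT_i=\infty$. The closure of the set of limits, over all starting points and initial stages, is exactly $\mathcal A(c)$. All these runs converge to the margins $m^*$ at the end of the barrier path if and only if*

$$\limsup_{t\to\infty}\ \beta(t)\ln t\ \ge\ \Delta^*.$$

### 4.4 Fast Schedules

The tolerance suggested in [10] lowers $\beta$ once the gradient has size at most $\beta$. This rule has depth zero. Moreover, positive depth generally makes the minimum margin converge very slowly.

**Corollary 7.** *(i) Let $b\le1$, and end stage $i$ after the first round that produces a point with $r\le\beta_i$. Then $c=0$. A run started at any solution of the Margin-LP has length at most $C\big(b+\beta_1\ln(1/\beta_1)\big)$.*

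*(ii) Suppose $\rho^*-\rho(\alpha_\beta)\ge\kappa\beta$ for some $\kappa>0$ and all small $\beta$. Then the iterates $\alpha^t$ of every run of depth $c$ satisfy $\limsup_t(\rho^*-\rho(\alpha^t))\ln t\ge\kappa c$.*

*Proof.* (i) By Lemma 4 with $c=\infty$, any number of rounds at $\beta_i$ have total length at most $C$. By (A3) the stage ends, with $T_i\le C\beta_i^{-2}$. Hence $c=0$ and $\hat c\le C\beta_1(1+\ln(1/\beta_1))$. Since $D_{\hat c}\le\hat c$ on $\mathcal A(0)$, Theorem 5(i) gives the claim.

(ii) We may assume $c>0$. Take $0<c''<c$ and consider the stages with $T_i\ge e^{c''/\beta_i}$. By (A3) and finiteness of the length, their second halves contain rounds with $r=o(1)$. In these rounds $\beta_i\ln t\ge c''-o(1)$, and $\max_n|q_n-\bar q_n|=o(1)$ by Proposition 3. At every point, $\rho^*-\rho=\beta\ln\max_nq_n$ and $\max_nq_n\ge1$. So in these rounds $\rho^*-\rho\ge(\kappa-o(1))\beta_i$. Let $c''\to c$. □

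### 4.5 Noisy Data

Let the hypothesis class be closed under complementation, as in [10], and let the data be non-separable. Then $\rho^*=0$. Assume that $I=\{n:m_n^*>0\}$ is non-empty. By (3), $I$ consists of the examples that can receive a positive margin while no margin is negative. Its complement is the *hard core* (see [13]).

Let $\sigma(\alpha)=\min_{n\in I}m_n(\alpha)$ and $\Delta=\sigma(\alpha^*)$. In the limit, the barrier path abstains on the hard core and has margin $\Delta$ on the rest. For Boosting, this margin is set by the schedule.

**Corollary 8.** *Start from the zero function, so that $U\alpha^0=0$, and let $\sum_i\beta_iT_i=\infty$. Then*

$$\min(\Delta,c)\ \le\ \sigma(\alpha^\infty)\ \le\ \min(\Delta,\hat c+Cb).$$

*In particular, $T_i=\lfloor e^{c/\beta_i}\rfloor$ with $c>0$ gives $\sigma(\alpha^\infty)=\min(\Delta,c)+O(b)$.*

*Proof.* The lower bound is Theorem 5(ii). If $\sigma(\alpha^\infty)>\Delta$, then $\alpha^\infty\in\mathcal A(\Delta)$, which contradicts (3).

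The function $E_\beta$ is non-decreasing in $\beta$, since its derivative is the entropy of $d$. So $0\le E_\beta\le\beta_1\ln N$ throughout the run, and all margins stay at least $-\beta_1\ln N$. Every round has length at most $C\beta_1$, by (A2) if $r\le a$ and by (A1) otherwise.

If some iterate has $\sigma>\hat c$, let $\alpha$ be the first. Then $\sigma(\alpha)\le\hat c+C\beta_1$ and $D_{\hat c}(\alpha)\le\beta_1\ln N$. By Lemma 4, the rest of the run has length at most $Cb$. □

### 4.6 A toy example

The phenomenon also occurs on separable data. Take the four columns of

$$U=\begin{pmatrix}-1&-1&1&1\\1&1&-1&1\\1&1&1&-1\\-1&1&1&1\\1&-1&1&1\end{pmatrix},$$

with or without their complements. Averaging the first three rows shows that $\rho^*=1/3$, and that the Margin-LP is solved exactly when $\alpha_1+\alpha_2=\alpha_3=\alpha_4=1/3$. The last two margins are then $1-2\alpha_1$ and $1-2\alpha_2$, so the barrier path ends at $\alpha_1=\alpha_2=1/6$.

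For $c\le1/3$, the set $\mathcal A(c)$ is the segment $c/2\le\alpha_1\le1/3-c/2$. The critical schedule is $\beta(t)\sim1/(3\ln t)$.

## 5 Boosting without Slow Cooling

### 5.1 A Barrier Algorithm with Offsets

Slow cooling is needed because example $n$ has weight about $e^{-s_n^*/\beta}$. Property (L), however, depends only on the *order* of the optimal margins. We may therefore shrink large gaps between margins without changing the solution. Grouping constraints by scale is borrowed from layered interior point methods [14]. Representing the lexicographic order by rank-dependent weights is also an old idea [15].

> **Algorithm 1** The Gap-Boost algorithm
>
> **argument:** starting point $\alpha\in\Gamma^J$, gap size $G$, number of stages $P$
>
> **returns:** a convex combination of hypotheses
>
> **for** $i=1,\dots,P$ **do**
>
> 1. Set $\beta=2^{1-i}$ and sort the current margins, $m_{(1)}\le\dots\le m_{(N)}$.
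> 2. Set $o_{(1)}=0$ and $o_{(k+1)}=o_{(k)}+(m_{(k+1)}-m_{(k)}-G\beta)_+$.
> 3. While $r>e^{-2NG}$, perform short-step rounds. Compute edges and slopes from $d_n\propto\exp\big((o_n-U_n\alpha)/\beta\big)$.
>
> **endfor**; **return** $\alpha$

### 5.2 Convergence

**Theorem 9.** *Let $G>4(B+1)$. Each stage of Algorithm 1 has at most $J+128\,Ge^{4NG}$ rounds, and after stage $i$*

$$\|U\alpha-m^*\|_\infty\le(B+1)\,2^{1-i}.$$

*Proof.* We assume inductively that a stage begins with $\|U\alpha-m^*\|_\infty\le2(B+1)\beta$. This is trivial for $\beta=1$.

First, the entries of $m^*-o$ have the same order and the same ties as those of $m^*$. For a pair with equal offsets this is clear. If $o_n>o_k$, the current margins of $n$ and $k$ differ by at least $G\beta$, both before and after the offsets are subtracted. Replacing current by optimal margins changes these differences by at most $4(B+1)\beta<G\beta$, so both remain positive.

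Hence $\alpha^*$ satisfies (L) for the shifted margins $U_n\alpha-o_n$. Section 3 uses only (L) and the matrix $U$. It therefore applies to the shifted problem with the same $\chi$ and $B$, where now $\rho^*=\min_n(m_n^*-o_n)$.

For the shifted problem,

$$s_n^*\le(N-1)G\beta+4(B+1)\beta\le NG\beta,$$

so $\bar q_n\ge e^{-B-NG}$ by (8). Since $B\ge\ln(N/\chi)$, we have $NG\ge B+\ln(4N/\chi)$. At the end of the stage, Proposition 3 therefore gives

$$|q_n-\bar q_n|\le2Ne^{-2NG}/\chi\le\bar q_n/2 .$$

All margins are then within $\beta\ln2$ of those of the barrier minimizer, and Lemma 2 gives $\|U\alpha-m^*\|_\infty\le(B+1)\beta$. As $\beta$ is now halved, the induction continues.

At the start of the stage, the margins are within $3(B+1)\beta\le G\beta$ of those of the barrier minimizer. So the objective can decrease by at most $G\beta$. By (A1) and (A3), at least $(T-J)/2$ of the first $T$ rounds each lower it by at least $\beta e^{-4NG}/64$. This bounds $T$. □

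Knowledge of $B$ is not essential. With a budget of $t$ rounds and $G=\sqrt{\ln t}$, the last completed stage has error at most $\exp(-t^{1-o(1)})$ on every fixed problem.

## 6 Conclusion

A barrier Boosting algorithm follows its barrier path down to the depth $c=\limsup\beta(t)\ln t$, and below that depth its limit can retain the influence of the starting point. The customary tolerance has depth zero. Closing the gaps between the margins removes the need for slow cooling.

The results have three limitations. The constants depend on $U$ and may be very large, so Theorem 9 gives a linear rate and not a polynomial running time. The stage parameters must be summable, which excludes changing $\beta$ slowly in every round. Finally, AdaBoost and Arc-GV, which tie $\beta$ to $\|\alpha\|_1$ and only increase coefficients, are not covered.

## A Extensions

### A.1 Exact Line Search

**Proposition 10.** *Let all $U_{nj}\in\{\pm1\}$, let $\rho^*<1$, and let the run start with $E_\beta(\alpha^0)\le1/2$. Then the rounds of Section 2.2 with exact line search are admissible, with $a$ depending only on $N$ and $\rho^*$.*

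The starting condition holds whenever $\rho(\alpha^0)\ge0$ and $\beta\ln N\le1/2$.

*Proof.* Let $\gamma^*$ minimize $\phi$ on $[0,\gamma_{\max}]$. Neither a round nor a reduction of $\beta$ increases the objective. So at each point $\alpha+\gamma v$ with $\gamma\le\gamma^*$, the smallest margin $m_n$ lies in $[-1/2,\rho^*]$. This example has $d_n\ge1/N$ and

$$|U_{nj}-m_n|\ge\eta:=\min(1/2,\,1-\rho^*).$$

The vector $\mathbf u_j-(\alpha+\gamma v)$ is a multiple of $v$. Since $\|v\|_1\ge1$, the factor has absolute value at most 2, so $|U_nv|\ge\eta/2$. Consequently

$$\beta\phi''+(\phi')^2=\sum_kd_k(U_kv)^2\ge\frac{\eta^2}{4N}=:2\zeta^2 .$$

Thus $\phi''\ge\zeta^2/\beta$ wherever $|\phi'|\le\zeta$. We show that $a=\zeta^2/40$ works.

If $r\le\zeta$, then $\gamma^*\le\beta g/\zeta^2$, which gives (A2).

A vertex has margin $-1$ and is never reached. So a step with $\gamma^*=\gamma_{\max}$ is a decrease that removes a hypothesis. Any other step has $\phi'(\gamma^*)=0$, and $\gamma^*\ge\beta g/4$ by (5). This gives (A3).

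For (A1), put $\tau=\zeta g/2\le\min(\zeta,g/2)$. Let $[0,\gamma_1]$ be the part of $[0,\gamma^*]$ on which $|\phi'|\ge\tau$. If $\gamma_1<\gamma^*$, then $\gamma_1\ge\beta g/8$ and $\gamma^*-\gamma_1\le\beta\tau/\zeta^2\le4\gamma_1/\zeta$. In either case $\gamma^*\le5\gamma_1/\zeta$, so the decrease is at least $\tau\gamma_1\ge\zeta^2r\ell/40$. □

### A.2 Regression

Consider the regression problem of finding the narrowest tube that contains all the data, subject to $\|\alpha\|_1\le C'$. For a class closed under complementation, this is a Margin-LP with the $2N$ rows $\pm(y_n-C'h_j(\mathbf x_n))_j$, scaled into $[-1,1]$. Its margins are the signed residuals. The barrier path ends at the fit that minimizes the largest absolute residual, then the second largest, and so on. Theorems 5 and 9 and Corollary 6 apply without change.
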